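# A Noise Floor for False Discovery Control in Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which signals in a Gaussian random field can be located while the false discovery rate, measured by area, is kept small. We assume continuous noise with known covariance, test $\mu(s)\le0$ at each point, and require error control for every bounded mean $\mu$. Each region has a *noise floor* $\eta(s)$, obtained by scaling the squared correlation to a doubly stochastic kernel. We bound the best possible power above and below by the fraction of the signal region where $\mu$ exceeds a multiple of $\eta$, with error terms that do not depend on the field. Along any sequence of covariances and signals, the limiting best power tends, as the error rate decreases to zero, to the fraction of the signal region on which $\mu/\eta$ diverges. For signals of fixed but unknown shape on the unit cube, an explicit multiscale procedure attains this limit. For such signals in stationary noise with correlation $r$, the critical amplitude is of order $(\int_{[-1,1]^d}r^2)^{1/4}$, and three replicates suffice to attain it when the covariance is unknown.

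*Keywords:* confidence envelopes, false discovery rates, matrix scaling, optimal power, random fields.

## 1. INTRODUCTION

In this paper, we ask how weak a signal can be and still be located with a small proportion of falsely rejected area. This error criterion was introduced for random fields by Perone Pacifico, Genovese, Verdinelli and Wasserman (2003), henceforth PGVW. Their method rests on the supremum of the field, so it needs signals that stand out from the noise point by point. They asked whether other statistics would do better, how smoothing should be chosen, and what happens when the covariance is estimated. We identify the quantity that limits all valid methods, for an arbitrary covariance, and we construct methods that reach it.

Let $S$ be a compact metric space with a finite Borel measure $\lambda$, which we call area. For $\lambda(A)>0$, write $\lambda_A=\lambda(\cdot\cap A)/\lambda(A)$. We observe
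$$X(s)=\mu(s)+\xi(s),\qquad s\in S,$$
where $\mu$ is bounded and measurable, and $\xi$ is a centered Gaussian field with continuous paths, unit variance and correlation $\rho(s,t)$. Until Section 7, $\rho$ is known. It may be nonstationary, singular or long range.

The null set is $S_0=\{\mu\le0\}$, and $S_1$ is its complement. A procedure, possibly randomized, returns a measurable set $R$. Its False Discovery Proportion (FDP) is
$$\Gamma(R)=\frac{\lambda(R\cap S_0)}{\lambda(R)},$$
with $0/0=0$. The procedure has *level* $q$ if $\mathbb E_\mu\Gamma(R)\le q$ for every bounded $\mu$. If $\mathbb P_\mu(\Gamma(R)>c)\le\alpha$ for every such $\mu$, as for the confidence thresholds of PGVW with exact p-values, then the level is at most $c+\alpha$.

When $\lambda(S_1)>0$, the *power* is $\mathbb E_\mu\lambda_{S_1}(R)$. Let $\Pi(q)$ be its supremum over all level $q$ procedures. The competing procedures may be designed with the true signal in mind, provided that they remain valid for all other means.

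Our approach has four steps.

1. For a region $A$, define the noise floor $\eta_A$ by
$$\eta_A(s)^2=\int\frac{\rho(s,t)^2}{\eta_A(t)^2}\,d\lambda_A(t).\tag{1}$$
2. Show that a quadratic statistic can certify the part of $A$ where the signal is well above $\eta_A$.
3. Construct a random change of the mean that is nearly undetectable and has standard deviation proportional to $\eta_A(s)$ at every point. This limits all procedures in the rest of $A$.
4. Remove the need to know the signal, by using either a pilot estimate or a multiscale confidence envelope.

Steps 2 and 3 give our main result, Theorem 3. Put
$$F(K)=\lambda_{S_1}\{\mu>K\eta_{S_1}\}.\tag{2}$$
The theorem bounds $\Pi$ on both sides in terms of $F$. It implies that, for every sequence of domains, covariances and signals,
$$\lim_{q\downarrow0}\liminf_n\Pi_n(q)=\lim_{K\to\infty}\liminf_nF_n(K).\tag{3}$$
The floor never exceeds the noise standard deviation, and it can be smaller by a power of the number of effectively independent observations.

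There is a large literature on spatial false discoveries. Benjamini and Heller (2007) test prespecified clusters, Blanchard, Delattre and Roquain (2014) treat a continuum of p-values, and Cheng and Schwartzman (2017) test peaks. Zhang, Fan and Yu (2011) pool neighboring p-values, and Sun et al. (2015) derive optimal rules under a stochastic model for the signal. Goeman and Solari (2011) and Blanchard, Neuvial and Roquain (2020) give bounds that hold simultaneously over rejection sets.

The results closest to ours concern independent observations. Brennan, Korlakai Vinayak and Jamieson (2020) show that order $\delta^{-4}$ observations are necessary and sufficient to estimate, within a constant factor, the nonnull fraction of a two-point normal mixture with small effect $\delta$. Carpentier and Verzelen (2019) give a minimax theory for testing the number of nonzero means. A fourth root also governs the honest confidence balls of Li (1989); see also Robins and van der Vaart (2006). Step 2 uses their method of unbiased loss estimation, and Step 3 uses the mixture method of minimax testing (Ingster and Suslina, 2003). The new point is that equation (1) makes these two methods meet, location by location, for every covariance. We know of no earlier characterization of this kind.

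## 2. THE NOISE FLOOR

**Lemma 1** *Let $\lambda(A)>0$. There is a unique continuous function $\eta_A\ge0$ that is bounded away from zero $\lambda_A$-almost everywhere and satisfies (1) for all $s\in S$. It satisfies $\eta_A\le1$. For every other region $A'$ of positive area,*
$$\int\left(\frac{\eta_{A'}}{\eta_A}\right)^2d\lambda_A\le1.\tag{4}$$

All proofs are collected in Section 8.

Equation (1) says that $\rho(s,t)^2/\{\eta_A(s)^2\eta_A(t)^2\}$ is a doubly stochastic kernel on $A$. In particular,
$$\iint\frac{\rho(s,t)^2}{\eta_A(s)^2\eta_A(t)^2}\,d\lambda_A(s)\,d\lambda_A(t)=1.\tag{5}$$
On a pixel grid, finding $\eta_A$ is the symmetric form of the matrix scaling problem of Sinkhorn (1964). We prove the lemma by maximizing an average logarithm, and (4) is the analogue of the optimality condition for a log-optimal portfolio (Bell and Cover, 1980). By (4), a floor computed from the wrong region cannot be much too high on most of the right one.

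**Remark 1** Suppose that $A$ consists of independent pieces, on each of which the noise is constant. Then $\eta_A=p^{1/4}$ on a piece that occupies a fraction $p$ of $A$. For $n$ independent pixels of equal area, the floor is $n^{-1/4}$. ■

**Remark 2** The floor is not determined by the resel count used in familywise inference. For an isotropic field on the two-dimensional sphere, $\eta_S^4=\int\rho(s,t)^2d\lambda_S(t)$. A random spherical harmonic of degree $j$ has floor $(2j+1)^{-1/4}$. Spreading the variance evenly over all harmonics of degree at most $j$ gives floor $(j+1)^{-1/2}$. Both fields have of order $j^2$ resels. ■

## 3. THE BEST POSSIBLE POWER

### 3.1 Signals above the floor.

We use a standard type of bound for Gaussian quadratic forms; compare Laurent and Massart (2000). Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Lemma 2** *Let $\zeta$ be a centered Gaussian element of a separable Hilbert space, with covariance operator $\Sigma$ and $\|\Sigma\|_{HS}\le w$. For a fixed vector $b$, put $D=\|b\|^2$ and $\hat D=\|b+\zeta\|^2-\operatorname{tr}\Sigma$. Then, for $x\ge1$,*
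$$\mathbb P(D>2\hat D+12xw)\le e^{-x},\qquad\mathbb E|\hat D|\le2D+3w.$$

For later use, let the observed field be $Z=\mu+\sigma\xi$ with $\sigma$ known. Let $m\ge0$ be a fixed bounded guess at the signal, called the *pilot*, and suppose that $\hat A=\{m>0\}$ has positive area. Given $0<q\le1/2$ and $K>0$, put $x=\log(2/q)$ and proceed as follows.

1. Set $T=\{s\in\hat A:m(s)>K\eta_{\hat A}(s)\}$.
2. Compute
$$\hat D=\int_T\left\{\Big(1-\frac Zm\Big)^2-\frac{\sigma^2}{m^2}\right\}d\lambda_{\hat A}.$$
3. Return $R=T$ if $2\hat D+12x\sigma^2/K^2\le q\lambda_{\hat A}(T)/2$. Otherwise return the empty set.

The idea is that $(1-\mu/m)^2\ge1$ at every null point of $T$. A bound on the relative error of the pilot therefore bounds the false area.

**Theorem 1** *This procedure has level $q$, whatever the pilot. With $\Delta=\int(1-\mu/m)^2d\lambda_{\hat A}$, it satisfies*
$$\lambda_{\hat A}(T)\,\mathbb P_\mu(R\ne T)\le\frac{8\Delta+36x\sigma^2/K^2}{q}.\tag{6}$$

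### 3.2 Signals below the floor.

Let $\bar\Phi$ denote the upper tail of the standard normal distribution.

**Theorem 2** *Let $R$ be any level $q$ procedure. Let $\mu$ be bounded, $\lambda(A)>0$, $K>0$ and $A_K=\{s\in A:\mu(s)\le K\eta_A(s)\}$. For every $0<a\le1$,*
$$\mathbb E_\mu\left[\frac{\lambda(R\cap A_K)}{\max\{\lambda(R),\lambda(A)\}}\right]\le a+\frac{q}{\bar\Phi(\sqrt2K/a+\sqrt a)}.\tag{7}$$

Letting $K\to0$ and then $a\to0$ makes the right side tend to $2q$. Thus a valid procedure must treat signal far below the floor much as it treats the null set.

**Remark 3** The factor 2 cannot be improved. Take two pixels of equal area with $\xi(2)=-\xi(1)$, so that $\eta_S=1$. When $X(1)+X(2)>0$, at least one pixel is nonnull. For $q\le1/2$, rejecting both with probability $2q$ in that case has level $q$. Its power is $2q$ for arbitrarily weak positive signals. ■

**Remark 4** Theorem 2 uses validity for means of either sign. It can fail if validity is required only for $\mu\ge0$. On the circle, let $\xi(s)=z_1\cos s+z_2\sin s$ with independent standard normal $z_1,z_2$. Reject everything when $X$ is a positive constant plus a sinusoid of this frequency. A nonnegative mean of that form has at most one zero, so the FDP vanishes. Yet every positive constant signal is found. ■

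### 3.3 The two bounds together.

**Theorem 3** *Let $\lambda(S_1)>0$ and define $F$ by (2). For all $0<q\le1/2$, $K>0$ and $0<a\le1$,*
$$F(K)-\frac{36\log(2/q)}{qK^2}\;\le\;\Pi(q)\;\le\;F(K)+a+q+\frac{q}{\bar\Phi(\sqrt2K/a+\sqrt a)}.\tag{8}$$
*Consequently (3) holds for every sequence of such problems. It also holds with upper limits in place of lower limits.*

We write $F_\infty$ for the right side of (3). In particular, power tending to one is attainable at every fixed level if and only if $\mu/\eta_{S_1}\to\infty$ in $\lambda_{S_1}$-measure.

## 4. ADAPTING TO AN UNKNOWN SIGNAL

The lower bound in (8) takes the signal itself as pilot. We now give two ways to avoid this.

### 4.1 Estimated pilots.

Simulate an independent copy $\xi'$ of the noise, fix $\tau>0$, and set
$$Y=X+\tau\xi',\qquad Z=X-\xi'/\tau.$$
These fields are independent, and the noise in $Z$ has variance $\sigma^2=1+\tau^{-2}$. This device is studied by Rasines and Young (2023) and Leiner et al. (2025). Compute a bounded pilot $m\ge0$ from $Y$ by any method, and apply Section 3.1 to $Z$. If $\lambda(\hat A)=0$, reject nothing.

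**Theorem 4** *The resulting procedure has level $q$. Suppose that, along a sequence of problems, $\lambda_{S_1}(S_1\setminus\hat A)\to0$ and $\Delta\to0$ in probability. Then, for fixed $K$, its power is at least*
$$F_n(2K^2)-\frac{1+36\sigma^2\log(2/q)/q}{K^2}-o(1).$$

For large $K$, the limiting power is therefore at least $F_\infty$ less an arbitrarily small amount. Once a signal can be estimated in this sense, the floor is the only further obstacle to valid inference. The kernel and bandwidth may be chosen from $Y$ in any way, and the error guarantee still refers to the unsmoothed null set.

### 4.2 A multiscale confidence envelope.

In the rest of Sections 4–7, $S=[0,1]^d$ and $\lambda$ is Lebesgue measure. The next procedure needs neither a pilot nor randomization. Write $f_T=\int f\,d\lambda_T$. Fix $\alpha,c\in(0,1)$ and a finest level $N$. For $k=1,\dots,N$, put $x_k=(d+2)k+\log(1/\alpha)$ and do the following.

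1. In each dyadic cube $B$ of side $2^{-k}$, order the points by increasing $\eta_B$, breaking ties by the first coordinate. For $i=1,\dots,2^k$, let $B_i$ be the initial segment of area $i2^{-k}\lambda(B)$. These nested sets are the *candidates*.
2. For each candidate $T$, compute
$$w_T=\Big(\iint\rho^2\,d\lambda_T\,d\lambda_T\Big)^{1/2},\qquad\hat D_T=\int(X-X_T)^2d\lambda_T-(1-\operatorname{Var}X_T),$$
and
$$\bar\Gamma_T=\frac{2|\hat D_T|+12x_kw_T}{\big(X_T-\sqrt{2x_kw_T}\big)_+^2}.\tag{9}$$
A zero denominator gives $\bar\Gamma_T=\infty$.
3. From each cube take the largest candidate with $\bar\Gamma_T\le c$, if there is one. Let $R_k$ be their union.

The output $R$ is an $R_k$ of largest area.

We extend the bounds to an arbitrary measurable set $L$ by interpolation, as in Blanchard, Neuvial and Roquain (2020):
$$\bar V(L)=\min\Big\{\lambda\Big(L\setminus\bigcup_jT_j\Big)+\sum_j\bar\Gamma_{T_j}\lambda(T_j)\Big\}.$$
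The minimum is over all collections of candidates, including the empty collection.

**Lemma 3** *For every bounded $\mu$, with probability at least $1-\alpha$, we have $\Gamma(R)\le c$ and $\lambda(L\cap S_0)\le\bar V(L)$ for all $L$.*

Thus $\bar V(L)/\lambda(L)$ is an FDP envelope for the level sets of $X$ and of all smoothed versions of $X$ at once. Applied to connected components, it also bounds the false cluster proportion of PGVW.

We say that a sequence of signals has *fixed shape* if $\mu_n=\delta_ng$, where $\delta_n>0$ and $g$ is bounded and measurable with $\lambda\{g>0\}>0$. No smoothness is required of $g$ or of its support.

**Theorem 5** *Let the signals have fixed shape, let $\rho_n$ be any sequence of correlations as in Section 1, and let $N\to\infty$. Then*
$$\liminf_n\mathbb E\lambda_{S_1}(R)\ge F_\infty-c-\alpha.$$
*If $F_\infty=1$, the envelope is also asymptotically exact:*
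$$\sup_L\{\bar V(L)-\lambda(L\cap S_0)\}\to0\quad\text{in probability}.\tag{10}$$

As $c$ and $\alpha$ decrease, this procedure attains the optimum (3) without knowing $\delta_n$ or $g$. No logarithmic factor is lost in the amplitude.

## 5. THE STATIONARY CASE

Suppose that $\rho_n(s,t)=r_n(s-t)$, where $r_n$ is a continuous correlation function on $\mathbb R^d$. Define
$$I_n=\int_{[-1,1]^d}r_n(h)^2\,dh.$$

**Theorem 6** *Let the noise be stationary and let the signals have fixed shape.*

*(a) If $\delta_n^4/I_n\to\infty$, then $F_\infty=1$.*

*(b) If $\delta_n^4/I_n$ is bounded, then $\lim_{q\downarrow0}\limsup_n\Pi_n(q)=0$.*

*(c) If $\delta_n^4/I_n\to0$, then $\limsup_n\Pi_n(q)\le3q$ for each $q\le1/2$.*

Table 1 lists the critical amplitude $I_n^{1/4}$ when $r_n(h)=r(\ell h)$ and $\ell=\ell_n\to\infty$.

| Correlation $r$ | Order of the critical amplitude |
|---|---|
| Square integrable | $\ell^{-d/4}$ |
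| Of order $\lVert h\rVert^{-d/2}$ at infinity | $\ell^{-d/4}(\log\ell)^{1/4}$ |
| Of order $\lVert h\rVert^{-\gamma}$ at infinity, $0<\gamma<d/2$ | $\ell^{-\gamma/2}$ |
| Bessel correlation $J_0(\lVert h\rVert)$, $d=2$ | $\ell^{-1/4}$ |

**Table 1: Critical amplitudes for stationary noise**

**Remark 5** The confidence superset of PGVW contains every point where $X$ is below the upper $\alpha$ normal quantile. It therefore retains, on average, a nonvanishing fraction of $S_1$ unless $\delta_n\to\infty$. Their simulations use the planar correlation $\exp(-b\|h\|^2)$. As $b\to\infty$, our envelope satisfies (10) as soon as $\delta_n\gg b^{-1/4}$. ■

## 6. THE FALSE NONDISCOVERY PROPORTION

PGVW bound the missed area under the assumption that $\mu\ge\epsilon$ on $S_1$, by applying their method to $\epsilon-X$. They found the bound very conservative and conjectured that a different statistic would tighten it. Using their reflection with the statistic (9) confirms this in the following setting.

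**Corollary 1** *Let $\bar V$ be computed from $\epsilon-X$. If $\mu\ge\epsilon$ on $S_1$, then $\lambda(L\cap S_1)\le\bar V(L)$ for all $L$, with probability at least $1-\alpha$.*

*Suppose also that the noise is stationary and $\mu_n=\epsilon_ng$, where $g$ is bounded, takes values in $\{0\}\cup[1,\infty)$ and vanishes on a set of positive area. If $\epsilon_n^4/I_n\to\infty$ and $N\to\infty$, then $\sup_L\{\bar V(L)-\lambda(L\cap S_1)\}\to0$ in probability.*

Taking $L$ to be the complement of any rejection set gives an envelope for the false nondiscovery proportion.

## 7. UNKNOWN COVARIANCE

The statistic $\hat D_T$ subtracts the noise variance, so it is sensitive to an error in that variance. Replication removes this difficulty. Suppose that $X^{(1)},X^{(2)},X^{(3)}$ are independent and identically distributed Gaussian fields with mean $\mu$. Let $X$ be their average, and put
$$\xi'=\frac{X^{(1)}-X^{(2)}}{\sqrt6},\qquad\xi''=\frac{X^{(1)}+X^{(2)}-2X^{(3)}}{\sqrt{18}}.$$
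Then $\xi=X-\mu$, $\xi'$ and $\xi''$ are independent and have the same law.

Use only whole dyadic cubes as candidates. For a cube $B$ at level $k$, put $\beta=e^{-x_k}$ and $f^\circ=f-f_B$. With norms and inner products taken in $L^2(\lambda_B)$, replace (9) by
$$\bar\Gamma_B=\frac{2\big|\,\|X^\circ\|^2-\|\xi'^\circ\|^2\big|+15\beta^{-3}|\langle\xi'^\circ,\xi''^\circ\rangle|}{\big(X_B-|\xi'_B|/\beta\big)_+^2}.\tag{11}$$

**Theorem 7** *With (11), Lemma 3 holds for every centered Gaussian noise field with continuous paths, whatever its variance and correlation. Suppose in addition that $\xi$ is stationary as in Section 5, the signals have fixed shape, $\delta_n^4/I_n\to\infty$ and $N\to\infty$. Then the limiting power is at least $1-c-\alpha$, and (10) holds.*

By Theorem 6, this is the best condition on the amplitude even when the covariance is known. In that case $\xi'$ and $\xi''$ could be simulated, so they add no information to $X$.

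## 8. PROOFS

Let $H$ be the closed span of the variables $\xi(s)$ in $L^2(\mathbb P)$, and let $P_s$ be the orthogonal projection onto $\xi(s)$. The map $s\mapsto\xi(s)\in H$ is continuous, so $H$ is separable. Also
$$\langle P_s,P_t\rangle_{HS}=\rho(s,t)^2.$$

**Proof of Lemma 1.** Let $\mathcal Q$ be the set of positive semidefinite operators on $H$ with $\|Q\|_{HS}\le1$. It is convex and weakly sequentially compact in the Hilbert–Schmidt space. Define
$$v_Q(s)=\langle Q,P_s\rangle_{HS}\in[0,1],\qquad J(Q)=\int\log v_Q\,d\lambda_A.$$
The operator $Q_0=\int P_t\,d\lambda_A(t)$ belongs to $\mathcal Q$. The function $v_{Q_0}(s)=\int\rho(s,t)^2d\lambda_A(t)$ is continuous and positive on the compact support of $\lambda_A$, so it is at least some $b>0$ there. Hence $\sup J>-\infty$.

A maximizing sequence has a weak limit $Q^*$ along a subsequence. Weak convergence gives pointwise convergence of $v_Q$, and Fatou's lemma applied to $-\log v_Q$ shows that $Q^*$ maximizes $J$. Put $v=v_{Q^*}$, which is positive $\lambda_A$-almost everywhere.

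For $Q\in\mathcal Q$ and $0<t\le1/2$, maximality gives
$$\int t^{-1}\log\{1-t+t\,v_Q/v\}\,d\lambda_A\le0.$$
The integrand is at least $-2$. Letting $t\downarrow0$ and using Fatou's lemma again, we obtain
$$\int(v_Q/v)\,d\lambda_A\le1.\tag{12}$$

Taking $Q=Q_0$ shows that $1/v$ is integrable. Therefore
$$M=\int v(t)^{-1}P_t\,d\lambda_A(t)$$
is a positive trace class operator. By (12), $\langle Q,M\rangle_{HS}\le1$ on $\mathcal Q$, and the choice $Q=M/\|M\|_{HS}$ gives $\|M\|_{HS}\le1$. Since $\langle Q^*,M\rangle_{HS}=1$, equality holds in the Cauchy–Schwarz inequality. Thus $Q^*=M$ and $\|M\|_{HS}=1$.

The identity $v(s)=\langle M,P_s\rangle_{HS}$ is (1) for $\eta_A=\sqrt v$. This function is continuous and at most one. Since $v\le1$, equation (1) gives $v\ge v_{Q_0}\ge b$ on the support of $\lambda_A$. Taking $Q$ in (12) to be the operator associated with $A'$ proves (4).

Finally, let $\sqrt{v'}$ be another solution, and define $M'$ from $v'$ in the same way. Then $\|M'\|_{HS}=1$ by (5), and
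$$\int(v'/v+v/v')\,d\lambda_A=2\langle M,M'\rangle_{HS}\le2.$$
So $v'=v$ almost everywhere on $A$, and then everywhere by (1). $\square$

**Proof of Lemma 2.** Work in an eigenbasis of $\Sigma$, with eigenvalues $\kappa_i\le w$. For $t>0$,
$$\log\mathbb Ee^{t(D-\hat D)}=\sum_i\Big\{t\kappa_i-\tfrac12\log(1+2t\kappa_i)+\frac{2t^2\kappa_ib_i^2}{1+2t\kappa_i}\Big\}\le t^2(w^2+2wD).$$
By Chernoff's bound, outside an event of probability at most $e^{-x}$,
$$D-\hat D\le2\sqrt{x(w^2+2wD)}\le2xw+(D/2+4xw).$$
This gives the first claim. For the second, $\hat D$ has mean $D$ and variance at most $2w^2+4wD\le(D+3w)^2$. $\square$

**Proof of Theorem 1.** Assume $\lambda(T)>0$, since otherwise there is nothing to prove. By Lemma 1, $1/m$ is essentially bounded on $T$. Apply Lemma 2 in $L^2(T,\lambda_{\hat A})$ with $b=1-\mu/m$ and $\zeta=-\sigma\xi/m$. Its statistic $\hat D$ is the one in the procedure. By (5),
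$$\|\Sigma\|_{HS}^2=\sigma^4\iint_{T\times T}\frac{\rho(s,t)^2}{m(s)^2m(t)^2}\,d\lambda_{\hat A}\,d\lambda_{\hat A}\le\frac{\sigma^4}{K^4},$$
so we may take $w=\sigma^2/K^2$. Also $\lambda_{\hat A}(T\cap S_0)\le D\le\Delta$.

With probability at least $1-q/2$, returning $T$ implies $\Gamma(T)\le q/2$. The level is therefore at most $q$. By Markov's inequality,
$$\tfrac q2\lambda_{\hat A}(T)\,\mathbb P(R\ne T)\le2\mathbb E|\hat D|+12xw\le4\Delta+18xw,$$
which is (6). $\square$

**Proof of Theorem 2.** Let $M$ be the operator associated with $A$ in the proof of Lemma 1. Choose an orthonormal basis $z_1,z_2,\dots$ of $H$ consisting of eigenvectors of $M$, with eigenvalues $\kappa_i$. Then $0\le\kappa_i\le1$, $\sum\kappa_i<\infty$ and $\sum\kappa_i^2=1$. As random variables, the $z_i$ are independent standard normals. With $\phi_i(s)=\langle z_i,\xi(s)\rangle$,
$$\xi(s)=\sum_iz_i\phi_i(s),\qquad\eta_A(s)^2=\sum_i\kappa_i\phi_i(s)^2.$$

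Draw independent $\theta_i\sim N(0,a^2\kappa_i)$, independently of the noise, and put $h=\sum\theta_i\phi_i$. Almost surely $\sum\theta_i^2<\infty$, so $h$ is continuous and bounded. Let $\mathbb E^*$ denote expectation when the procedure is run on
$$X=\mu+h+\xi=\mu+\sum_iy_i\phi_i,\qquad y_i=\theta_i+z_i.$$
The series converges almost surely on a countable dense set, and these values determine the continuous field $X-\mu$. Thus $R$ is a function of $y=(y_i)$ and of its own randomization. It is the same function as in the model with $\theta=0$.

*The two models are close.* The Kullback–Leibler divergence of the law of $y$ from that of $z$ is
$$\tfrac12\sum_i\{a^2\kappa_i-\log(1+a^2\kappa_i)\}\le a^4/4.$$
Let $\Psi\in[0,1]$ be the ratio in (7). Pinsker's inequality gives
$$\mathbb E_\mu\Psi\le\mathbb E^*\Psi+a^2/\sqrt8\le\mathbb E^*\Psi+a/2.\tag{13}$$

*The sign of the mean remains uncertain.* Put $b_i=a^2\kappa_i/(1+a^2\kappa_i)$. Given $y$, the variable $h(s)$ is normal with mean and variance
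$$\hat h(s)=\sum_ib_iy_i\phi_i(s),\qquad\nu(s)^2=\sum_ib_i\phi_i(s)^2\ge a^2\eta_A(s)^2/2.$$
Since $\operatorname{Var}(b_iy_i)=a^2\kappa_ib_i\le a^2b_i$, the centered normal variable $\hat h(s)/\nu(s)$ has variance at most $a^2$, for almost every $s\in A$. It exceeds $\sqrt a$ with probability at most $a/2$. Hence the set $G=\{s\in A:\hat h(s)>\sqrt a\,\nu(s)\}$ satisfies $\mathbb E^*\lambda_A(G)\le a/2$.

For almost every $s\in A_K\setminus G$,
$$\mathbb P^*\{\mu(s)+h(s)\le0\mid y\}=\bar\Phi\left(\frac{\mu(s)+\hat h(s)}{\nu(s)}\right)\ge p,\qquad p=\bar\Phi(\sqrt2K/a+\sqrt a).$$

*Validity limits the rejections.* The procedure has level $q$ for each realization of $h$. Averaging over $h$, and then conditioning on $y$ and the randomization, we get
$$q\ge\mathbb E^*\frac{\lambda(R\cap\{\mu+h\le0\})}{\max\{\lambda(R),\lambda(A)\}}\ge p\,\mathbb E^*\frac{\lambda((R\cap A_K)\setminus G)}{\max\{\lambda(R),\lambda(A)\}}\ge p\,(\mathbb E^*\Psi-a/2).$$
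Together with (13), this proves (7). $\square$

**Proof of Theorem 3.** For the lower bound, use Theorem 1 with $\sigma=1$ and $m=\max(\mu,0)$. Then $\hat A=S_1$, $\Delta=0$ and $\lambda_{\hat A}(T)=F(K)$.

For the upper bound, take $A=S_1$ in Theorem 2. We have $\lambda_A(R)\le F(K)+\lambda_A(R\cap A_K)$. If $\lambda(R)\le\lambda(A)$, the last term equals $\Psi$. Otherwise it exceeds $\Psi$ by at most $1-\lambda(A)/\lambda(R)\le\Gamma(R)$. Taking expectations proves (8).

To obtain (3), let $n\to\infty$ and then $K\to\infty$ in the lower bound. In the upper bound, take the limits in the order $n\to\infty$, $q\to0$, $a\to0$, $K\to\infty$. The same argument applies to upper limits. $\square$

**Proof of Theorem 4.** Conditioning on $Y$ and using Theorem 1 gives the level. Write $A=S_1$. Since $\lambda(\hat A\setminus A)\le\Delta\lambda(\hat A)$, we have $\lambda(\hat A)/\lambda(A)\le1+o_P(1)$.

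A point of $A\cap\hat A$ with $\mu>2K^2\eta_A$ belongs to $T$ unless $\eta_{\hat A}>K\eta_A$ or $\mu>2m$ there. The first exception has area at most $\lambda(A)/K^2$, by (4). The second has area at most $\Delta\lambda(\hat A)$. Thus
$$\lambda_A(T)\ge F_n(2K^2)-K^{-2}-o_P(1).$$
By (6),
$$\mathbb E\{\lambda_A(R)\mid Y\}\ge\lambda_A(T)-36x\sigma^2/(qK^2)-o_P(1).$$
The left side is nonnegative, so we may take expectations to obtain the claim. $\square$

**Proof of Lemma 3.** For a candidate $T$ at level $k$, put $D_T=\int(\mu-\mu_T)^2d\lambda_T$. Centering is an orthogonal projection in $L^2(\lambda_T)$. The covariance operator of $\xi-\xi_T$ therefore has Hilbert–Schmidt norm at most $w_T$, and its trace is $1-\operatorname{Var}X_T$. Also $\operatorname{Var}X_T\le w_T$.

By Lemma 2 and the normal tail bound, each of the inequalities
$$D_T\le2|\hat D_T|+12x_kw_T,\qquad\mu_T\ge X_T-\sqrt{2x_kw_T}$$
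fails with probability at most $e^{-x_k}$. The total failure probability is at most
$$2\sum_{k\ge1}2^{(d+1)k}e^{-x_k}\le2\alpha\sum_{k\ge1}(4e^{-3})^k<\alpha.$$

When $\mu_T>0$, Chebyshev's inequality gives $\Gamma(T)\le D_T/\mu_T^2$. So if no inequality fails, $\Gamma(T)\le\bar\Gamma_T$ for every candidate. Both claims follow, since each $R_k$ is a disjoint union of candidates with $\bar\Gamma_T\le c$. $\square$

**Proof of Theorem 5.** Write $A=\{g>0\}$ and fix a small $\varepsilon\in(0,1/2)$. Call a dyadic cube $B$ *flat* if $g_B>0$ and $\int(g-g_B)^2d\lambda_B\le\varepsilon^3g_B^2$. Apply Lebesgue's differentiation theorem to $g$ and $g^2$. It gives a level $k$, not depending on $n$, with $2^{-k}\le\varepsilon$ and whose flat cubes cover all of $A$ except for area at most $\varepsilon$. For large $n$ we have $N\ge k$.

For a flat cube at this level, put $b=\delta_ng_B$ and
$$E_B=\{s\in B:\eta_B(s)\le2b/\sqrt K\}.$$
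A point of $A\cap B$ with $\mu>K\eta_A$ lies in $E_B$ unless $\eta_B>\sqrt K\eta_A$ or $\mu>2b$ there. These exceptions have areas at most $1/K$ and $\varepsilon^3\lambda(B)$, by (4) and flatness. Summing over flat cubes,
$$\sum_B\lambda(E_B)\ge\lambda(A)F_n(K)-2\varepsilon-2^{dk}/K.$$

In each flat cube with $\lambda_B(E_B)\ge2\varepsilon$, select the candidate $T=B_i$ with $i=\lfloor2^k\lambda_B(E_B)\rfloor$. Then $T\subset E_B$ up to a null set, and $\lambda_B(T)\ge\varepsilon$. The selected sets satisfy
$$\sum_T\lambda(T)\ge\lambda(A)F_n(K)-4\varepsilon-2^{dk}/K.\tag{14}$$

Identity (5) for $B$ and flatness give, respectively,
$$w_T\le\frac{4b^2}{\varepsilon K},\qquad\int(\mu-b)^2d\lambda_T\le\varepsilon^2b^2.$$
In particular $\mu_T\ge b/2$, $D_T\le\varepsilon^2b^2$ and $\Gamma(T)\le\varepsilon^2$.

Let $o_K(1)$ denote a term that vanishes as $K\to\infty$, uniformly in $n$. By Lemma 2, the numerator of (9) has expectation at most $b^2\{4\varepsilon^2+o_K(1)\}$. Its denominator is at least $b^2/16$ with probability $1-o_K(1)$. Therefore
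$$\mathbb P(\bar\Gamma_T>c)\le64\varepsilon^2/c+o_K(1).$$
Since $\bar\Gamma_T\le c$ implies $T\subset R_k$, inequality (14) yields
$$\mathbb E\lambda(R_k\cap A)\ge\lambda(A)F_n(K)-5\varepsilon-64\varepsilon^2/c-o_K(1).\tag{15}$$

Because $\lambda(R)\ge\lambda(R_k)$,
$$\lambda_A(R)\ge\{1-\Gamma(R)\}\lambda_A(R_k)\ge\lambda_A(R_k)-\Gamma(R).\tag{16}$$
Lemma 3 gives $\mathbb E\Gamma(R)\le c+\alpha$. The power bound follows on letting $n\to\infty$, $K\to\infty$ and $\varepsilon\to0$.

For every $L$, using the candidates that make up $R_k$ gives
$$\bar V(L)-\lambda(L\cap S_0)\le\lambda(A\setminus R_k)+c.\tag{17}$$
If $F_\infty=1$, then (15) makes the limiting expectation of $\lambda(A\setminus R_k)$ arbitrarily small. The envelope does not depend on $c$, so $c$ can also be taken arbitrarily small. This proves (10). $\square$

**Proof of Theorem 6.** Write $A=\{g>0\}$ and drop the index $n$. We first show that
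$$\int\eta_A^2\,d\lambda_A\le\{I/\lambda(A)\}^{1/2},\qquad\int\eta_A^{-2}\,d\lambda_A\le3^dI^{-1/2}.\tag{18}$$
In the notation of Lemma 1, the first integral is $\langle M,Q_0\rangle_{HS}\le\|Q_0\|_{HS}$, and $\|Q_0\|_{HS}^2\le I/\lambda(A)$.

For the second, enlarge $H$ to carry the stationary field on $\mathbb R^d$, and put $Q=\int_{[-1,2]^d}P_t\,dt$. Splitting the integral into $3^d$ unit cubes gives $\|Q\|_{HS}\le3^dI^{1/2}$. Also $\langle Q,P_s\rangle_{HS}\ge I$ for $s\in S$. Hence
$$I\int\eta_A^{-2}\,d\lambda_A\le\langle Q,M\rangle_{HS}\le3^dI^{1/2}.$$

By (18) and Markov's inequality, for every $\varepsilon>0$,
$$1-F(K)\le\lambda_A\{g\le\varepsilon\}+\frac{K^2I^{1/2}}{\varepsilon^2\delta^2\lambda(A)^{1/2}},\qquad F(K)\le\frac{3^d\|g\|_\infty^2\delta^2}{K^2I^{1/2}}.$$
The first bound proves (a). The second, with Theorem 3, proves (b). In case (c), $F_n(K)\to0$ for every $K>0$. Let $n\to\infty$, $K\to0$ and $a\to0$ in (8). $\square$

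**Proof of Corollary 1.** The null set of the field $\epsilon-X$ is $\{\mu\ge\epsilon\}=S_1$, so Lemma 3 gives the coverage. Under the further assumptions, this field has mean $\epsilon_n(1-g)$, which has fixed shape. Apply Theorems 5 and 6(a). $\square$

**Proof of Theorem 7.** Fix a cube $B$. Let $\Sigma$ be the covariance operator of $\xi^\circ$, and put $w=\|\Sigma\|_{HS}$.

Suppose $w>0$. Given $\xi''$, the product $\langle\xi'^\circ,\xi''^\circ\rangle$ is centered normal with variance $w^2W$. Here $W=\sum p_iz_i^2$, with independent standard normal $z_i$ and weights $p_i\ge0$ that sum to one. Since $\mathbb Ee^{-tW}\le(1+2t)^{-1/2}$, the choice $t=1/(2\beta^2)$ gives $\mathbb P(W\le\beta^2)\le\sqrt e\,\beta$. A standard normal lies in $[-\beta,\beta]$ with probability at most $0.8\beta$. Thus
$$w\le\beta^{-2}|\langle\xi'^\circ,\xi''^\circ\rangle|$$
except with probability at most $2.5\beta$. This is trivial if $w=0$.

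By Chebyshev's inequality and Lemma 2, each of
$$\operatorname{tr}\Sigma\ge\|\xi'^\circ\|^2-w\sqrt{2/\beta},\qquad D_B\le2(\|X^\circ\|^2-\operatorname{tr}\Sigma)+12w\log(1/\beta)$$
fails with probability at most $\beta$. Since $2\sqrt{2/\beta}+12\log(1/\beta)\le15/\beta$, these three inequalities imply that the numerator of (11) is at least $D_B$.

The ratio $\xi_B/|\xi'_B|$ is standard Cauchy unless both terms vanish almost surely. Hence $\mu_B\ge X_B-|\xi'_B|/\beta$ except with probability at most $\beta/\pi$. The total failure probability over all cubes is at most $5\sum_k2^{dk}e^{-x_k}<\alpha$. Validity now follows as in Lemma 3.

Under the additional assumptions, both $w$ and $\operatorname{Var}X_B$ are at most $\{I_n/\lambda(B)\}^{1/2}=o(\delta_n^2)$ for each fixed cube. The difference $\|X^\circ\|^2-\|\xi'^\circ\|^2$ has mean $D_B$ and variance at most $4w^2+4wD_B$. The inner product in (11) has second moment $w^2$. Therefore, when $g_B>0$,
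$$\bar\Gamma_B\to\frac{2\int(g-g_B)^2d\lambda_B}{g_B^2}\quad\text{in probability}.$$
Choose $\varepsilon$ with $2\varepsilon^3<c$, and take the level $k$ from the proof of Theorem 5. With probability tending to one, $R_k$ contains all flat cubes at that level, so $\lambda(S_1\setminus R_k)\le\varepsilon$. Inequalities (16) and (17) complete the proof. $\square$

## 9. DISCUSSION

For Gaussian noise with known covariance, the solution of (1) separates the signal that can be located at a vanishing false discovery rate from the signal that cannot. Several questions remain.

First, Theorem 3 does not give the exact power at a fixed level when $\mu/\eta$ is of order one. Our constants are conservative, and sharper calibration will be needed for images of moderate size.

Second, the bound in (3) allows procedures tailored to the signal. We attain it adaptively for fixed shapes and for signals with consistent pilots. We make no such claim for signals whose amplitude varies too rapidly to be estimated.

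Third, with unknown covariance our envelope is valid for all continuous Gaussian noise, but we prove optimality only under stationarity. In the nonstationary case the floor itself would have to be learned. Finally, Remark 4 shows that a theory restricted to nonnegative means needs a different criterion for some covariances.
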